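# Weak posterior rates for Dirichlet location–scale mixtures on the line: a threshold at the Cauchy kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Posterior rates for mixture models in weak metrics are usually derived from a prior mass condition, and are then no faster than the rate in that condition. We dispense with the condition for Dirichlet process location–scale mixtures on the real line. The kernel is Student's $t$ with $\nu$ degrees of freedom, or normal ($\nu=\infty$), and the base measure is heavy-tailed in location, scale and inverse scale. For every data set of polynomial range for which the posterior is defined, we bound the difference between a posterior draw and the empirical distribution. The bound holds on all finite unions of intervals whose endpoints keep a polynomially small distance from the data. Over bounded densities with tail probabilities $O(x^{-a})$, the worst-case posterior rate is, up to logarithms, $n^{-\min\{1/2,\,\nu/(\nu+1)\}}$ in the Kolmogorov metric. In the Lévy–Prokhorov metric it is $n^{-\beta/(2\beta+1)}$, where $\beta=\min\{1,a,\nu\}$. The first exponent is minimax if and only if $\nu\ge1$, and the second if and only if $\nu\ge\min\{1,a\}$. On the same classes, normal mixtures estimate tail probabilities with vanishing relative error down to the level $(\log n)^C/n$.

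**MSC 2020 subject classifications:** Primary 62G20; secondary 62G05, 62G07.

**Keywords and phrases:** Dirichlet process mixture, empirical distribution, heavy tails, Kolmogorov metric, Lévy–Prokhorov metric, Student's $t$ kernel.

## 1. Introduction

This paper asks how accurately the posterior of a Dirichlet mixture model knows the probabilities of intervals. The empirical distribution function has error of order $n^{-1/2}$ whatever the true distribution may be. So does the posterior of an unsmoothed Dirichlet process, by conjugacy [10]. Mixing with a kernel destroys conjugacy, and it is not clear how much of this accuracy survives.

Let $X_1,\dots,X_n$ be i.i.d. from a density $p_0$ on $\mathbb R$, and let $\Pi$ be a prior on densities. Schwartz [21] obtained weak consistency from the Kullback–Leibler support condition. The corresponding assumption for rates [11] is the prior mass condition

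$$\Pi\Big(p:\ P_0\log\frac{p_0}{p}\le\delta_n^2,\ \ P_0\Big(\log\frac{p_0}{p}\Big)^2\le\delta_n^2\Big)\ge e^{-cn\delta_n^2}.\tag{1.1}$$

Chae and Walker [9] showed that a rate in the Lévy–Prokhorov metric, combined with a smoothing inequality, can replace entropy calculations in proofs of strong consistency. For bounded $p_0$ with tails no heavier than the Cauchy, they deduced from (1.1) every Lévy–Prokhorov rate slower than $\delta_n\vee n^{-1/4}$. They noted that $n^{-1/4}$ may be far from optimal. They also asked whether normal mixtures are intrinsically limited when $p_0$ has heavy tails, and studied Student's $t$ mixtures as an alternative.

To our knowledge, the published rates for mixture posteriors in these weak metrics all rest on (1.1). Some use it directly, as in [9] and the Wasserstein results of [8]. Others follow from a Hellinger rate such as those in [5, 12, 22]. Recent work on strong consistency [2] also starts from Kullback–Leibler support. Root-$n$ results for the distribution function are known for histogram, log-density and Pólya tree priors under smoothness assumptions [6, 7].

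We compare the posterior with the empirical distribution directly, for fixed data, so that (1.1) is not needed. For normal and Student's $t$ location–scale mixtures with a heavy-tailed base measure, this determines the worst-case Kolmogorov and Lévy–Prokhorov rates up to logarithms. Under the boundedness and tail assumptions of [9], the rates are $n^{-1/2}$ and $n^{-1/3}$ for the normal kernel and for $t$ kernels with $\nu\ge1$. Both are minimax, and both fail by a power of $n$ when $\nu<1$. No smoothness is assumed.

The main observation is that no part of a posterior mixture can be replaced by a few other components with a large gain in likelihood. This is an approximate and localized form of Lindsay's characterization of the mixture maximum likelihood estimator [15]. Perturbing a likelihood maximizer in order to compare it with the empirical measure is also a known device; see Nickl [20]. We use the gamma process calculus of [17, 18] and the moment matching of [12]. We also use the fact that the $t$ density is the Poisson kernel of a diffusion in the half-plane [4, 19].

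### Notation

A density and its measure are written $p$ and $P$, and $Pf=\int f\,dP$. The empirical measure is $P_n$, and $\mathbb E$ is expectation under $P_0$. Let $d_V$ be the $L^1$ distance, $d_K$ the supremum distance between distribution functions, and

$$d_P(P,P')=\inf\{\epsilon>0:\ P(A)\le P'(A^\epsilon)+\epsilon\text{ for all Borel }A\}.$$

Here $A^\epsilon$ is the open $\epsilon$-neighbourhood of $A$; the expression is symmetric in $P$ and $P'$. We write $\ell=\log n$. Constants $c,C>0$ may change from line to line. They depend only on the prior and on the fixed parameters of the statement at hand.

A statement *holds a posteriori* over a class of densities if the expected posterior probability that it fails tends to zero, uniformly for $p_0$ in the class.

## 2. Main results

For $0<\nu<\infty$, let $h(x)\propto(1+x^2)^{-(\nu+1)/2}$, which is Student's $t$ density up to a change of scale. For $\nu=\infty$, let $h$ be the standard normal density, and read $1/\nu=0$ and $\nu/(\nu+1)=1$. For $\theta=(z,s)\in\Theta=\mathbb R\times(0,\infty)$, put $h_\theta(x)=s^{-1}h((x-z)/s)$. The prior is the law of

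$$p=\int h_\theta\,dF(\theta),\qquad F\sim\mathrm{DP}(\alpha,G),$$

with fixed precision $\alpha>0$. Throughout the paper we assume that $G$ has a density $g$ satisfying

$$g(z,s)\ge\exp\big[-\{\log(2+|z|+s+s^{-1})\}^{b}\big]\quad\text{for some }b>0.\tag{2.1}$$

For example, $z$ may be Cauchy and $s$ an independent half-Cauchy or log-normal variable.

The posterior is defined when $m(x)=\int\prod_ip(x_i)\,d\Pi(p)$ is finite. This holds for Lebesgue almost all data. In the log-normal example it holds for all data, ties included.

Given $B\ge1$ and the data, let $\mathcal U_N$ be the class of unions of at most $N$ intervals whose finite endpoints are at distance at least $n^{-B}$ from every observation.

**Theorem 2.1.** *For every $B\ge1$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let $x_1,\dots,x_n\in[-n^B,n^B]$ be any data with $m(x)<\infty$. With posterior probability at least $1-n^{-B}$, simultaneously for all $N\ge1$ and $U\in\mathcal U_N$,*

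$$|P(U)-P_n(U)|\le\ell^C\times\begin{cases}\sqrt{\dfrac{N\,P(U)^{1-1/\nu}}{n}}+\dfrac Nn,&1\le\nu\le\infty,\\[3mm](N/n)^{\nu/(\nu+1)},&0<\nu<1.\end{cases}\tag{2.2}$$

For the normal kernel, (2.2) has the form of the relative deviation inequality of Vapnik and Chervonenkis. Up to logarithms, the data fit a posterior draw as well as if they had been sampled from it.

We turn to random samples. For $a>0$ and $M\ge2$, let $\mathcal P(a,M)$ be the class of densities with $P_0(|x|>t)\le Mt^{-a}$ for all $t>0$. Let $\mathcal P^*(a,M)$ consist of its members that are bounded by $M$. The assumptions of [9] correspond to $\mathcal P^*(1,M)$. Put

$$\kappa=\min\Big\{\frac12,\frac{\nu}{\nu+1}\Big\},\qquad\beta=\min\{1,a,\nu\}.$$

**Theorem 2.2.** *For some $C$, the following holds a posteriori over $\mathcal P^*(a,M)$. For every $N\ge1$ and every union $U$ of at most $N$ intervals,*

$$|P(U)-P_0(U)|\le\ell^C\Big(\frac Nn\Big)^{\kappa},\qquad\big(\sqrt{P(U)}-\sqrt{P_0(U)}\big)^2\le\ell^C\Big(\frac Nn\Big)^{\nu/(\nu+1)}.\tag{2.3}$$

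*In particular, $d_K(P,P_0)\le\ell^Cn^{-\kappa}$.*

**Theorem 2.3.** *For some $C$, the bound $d_P(P,P_0)\le\ell^Cn^{-\beta/(2\beta+1)}$ holds a posteriori over $\mathcal P(a,M)$.*

The dependence on $\nu$ is real. Let $S_N=\bigcup_{j=0}^{N-1}[j/N,(j+\frac12)/N]$.

**Theorem 2.4.** *Let $\nu<\infty$, and let $p_0$ be uniform on $S_N$. For some $C$, the bound*

$$P\Big(x:\ \operatorname{dist}(x,S_N)\ge\frac1{8N}\Big)\ge\ell^{-C}\Big(\frac Nn\Big)^{\nu/(\nu+1)}$$

*holds a posteriori, uniformly over $1\le N\le\sqrt n$.*

Say that the posterior has *exponent* $e$ in a metric $d$ if, for some $C$, the bound $d(P,P_0)\le\ell^Cn^{-e}$ holds a posteriori over $\mathcal P^*(a,M)$, while

$$\liminf_{n\to\infty}\ \sup_{p_0\in\mathcal P^*(a,M)}\mathbb E\,\Pi\big(d(P,P_0)\ge\ell^{-C}n^{-e}\mid X_1,\dots,X_n\big)>0.$$

**Corollary 2.1.** *The exponents over $\mathcal P^*(a,M)$ are as follows.*

| Metric | Posterior exponent | Minimax exponent | Equal if and only if |
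|---|---|---|---|
| $d_K$ | $\min\{\frac12,\frac{\nu}{\nu+1}\}$ | $\frac12$ | $\nu\ge1$ |
| $d_P$ | $\frac{\beta}{2\beta+1}$ | $\min\{\frac13,\frac a{2a+1}\}$ | $\nu\ge\min\{1,a\}$ |

The threshold has a simple explanation. Group the components into cells of comparable location and scale, and fix a point $x$. At each scale, about $A$ cells lie at a distance from $x$ of order $A$ times their scale. Together they send mass at most of order $A^{-\nu}$ across $x$. We prove that each cell fits the observations allocated to it within sampling error. These cells therefore contribute an error of at most about $(A^{1-\nu}/n)^{1/2}$, and this stays of order $n^{-1/2}$ as $A$ grows exactly when $\nu\ge1$.

## 3. Illustrations

As in [9], let $p_\gamma(x)=P((x-\gamma,x+\gamma))/(2\gamma)$ be the smoothed density, and define $p_{0,\gamma}$ likewise.

### 3.1. Mixture of normal distributions

**Theorem 3.1.** *Let $\nu=\infty$. For some $C$, the following hold a posteriori over $\mathcal P^*(a,M)$.*

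1. *For every interval $I$ with $P_0(I)\ge1/n$, we have $|P(I)/P_0(I)-1|\le\ell^C\{nP_0(I)\}^{-1/2}$.*
2. *For every $\gamma\ge1/n$, we have $\sup_x|p_\gamma(x)-p_{0,\gamma}(x)|\le\ell^C(n\gamma)^{-1/2}$.*

Half-lines are allowed in the first assertion. Under (2.1), a normal mixture thus learns a polynomial tail of any index, in relative terms, almost up to the largest observations.

For example, suppose in addition that $P_0(x,\infty)=c_0x^{-a}\{1+O(x^{-a\rho})\}$ with $c_0,\rho>0$, and let $t_n=n^{1/(a(2\rho+1))}$. Then $nP_0(t_n,\infty)$ is of order $n^{2\rho/(2\rho+1)}$. Hence, a posteriori,

$$\Big|\log_2\frac{P(t_n,\infty)}{P(2t_n,\infty)}-a\Big|\le\ell^Cn^{-\rho/(2\rho+1)}.$$

Up to logarithms this is the rate of Hall and Welsh [13], although our choice of $t_n$ is not adaptive. By contrast, the limiting tail index of $P$ is inconsistent in many mixture models [14]. There is no conflict, since that index concerns the region beyond all the data.

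### 3.2. Mixture of Student's t distributions

For $\nu<\infty$, (2.3) gives vanishing relative error on intervals of probability at least $\ell^Cn^{-\nu/(\nu+1)}$, for a suitable $C$. Theorem 2.4 with $N=1$ shows that mass of this order, up to logarithms, can be placed where $P_0$ has none. In the second inequality of (2.3), every fixed $t$ kernel therefore loses a power of $n$ to the normal kernel.

For $\nu\ge1$ this loss does not affect the smoothing inequality.

**Theorem 3.2.** *Let $0<\nu\le\infty$. For some $C$, the following holds a posteriori over densities bounded by $M$ and supported in $[-1,1]$. For all $\gamma\in[1/n,1]$, we have $d_V(p_\gamma,p_{0,\gamma})\le\ell^C(n\gamma)^{-\kappa}$, and hence*

$$d_V(p,p_0)\le d_V(p,p_\gamma)+d_V(p_0,p_{0,\gamma})+\ell^C(n\gamma)^{-\kappa}.$$

In [9, Section 4] the last term is $\epsilon_n/\gamma$, where $\epsilon_n$ is a Lévy–Prokhorov rate, and a better bound is left for future work. For our priors with $\nu\ge1$, the term becomes the stochastic error of a histogram with bin width $\gamma$, up to logarithms. For every $\nu$, it tends to zero once $\gamma\ge\ell^{C'}/n$ with $C'$ large.

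## 4. Discussion

Theorem 2.1 holds because a component of any polynomial size, at any polynomial distance, can be added to the mixture at a prior cost of $\exp(-\ell^C)$. This is the role of (2.1), which excludes inverse gamma priors on $s^2$. The proof also uses a separate scale for each component, so it does not cover the common-bandwidth mixtures of [9]. Dimension one enters when we count the cells near the endpoints of an interval.

We have not optimized the powers of $\log n$. Theorem 3.2 leaves the oscillation term $d_V(p,p_\gamma)$ to be bounded separately, and we claim no total variation rate for the unsmoothed density.

## 5. Proofs

Throughout, $n$ is large. Put $\mathcal X=[-n^B,n^B]$, $\eta=n^{-B}$ and $O=\bigcup_i(x_i-\eta,x_i+\eta)$. For a finite measure $H$ on $\Theta$, let $|H|$ be its mass and $\lambda_H=\int h_\theta\,dH$. We use the same symbol for this function and for the measure on $\mathbb R$ that it defines.

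A number is *moderate* if its absolute value is at most $n^D$, where $D$ depends only on $\nu$ and $B$. A point $\theta$ is moderate if $|z|+s+s^{-1}$ is. A measure is moderate if its mass and the points of its support are uniformly moderate. Only finitely many exponents $D$ arise in the constructions below, and Lemmas 5.1 and 5.3 are applied with the largest one needed.

A *box* is a set $[z,z+s]\times[s,2s]$. A *monotone piece* is a nonnegative function with moderate supremum that is monotone on an interval and zero outside it.

### 5.1. Proof of Theorem 2.1

Let $\Gamma$ be a gamma process on $\Theta$ with shape measure $\alpha G$ and unit rate, and let $E$ denote expectation under its law. Put $T=|\Gamma|$ and $\lambda=\lambda_\Gamma$. Then $F=\Gamma/T$ is $\mathrm{DP}(\alpha,G)$ and is independent of $T$.

Let $\mathbf Q$ be the probability law of $(\Gamma,\theta_1,\dots,\theta_n)$ proportional to $\prod_ih_{\theta_i}(x_i)\Gamma(d\theta_i)$ times the law of $\Gamma$. The following facts about $\mathbf Q$ are standard [17, 18].

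- The density $\lambda/T$ is a posterior draw.
- Given $\Gamma$, the $\theta_i$ are independent with laws $h_\theta(x_i)\Gamma(d\theta)/\lambda(x_i)$.
- Given the $\theta_i$, $\Gamma$ is a unit rate gamma process with shape measure $\alpha G+\sum_i\delta_{\theta_i}$.

By the last fact and the usual gamma tail bounds, for fixed $V\subset\Theta$ and $t\ge1$,

$$\big|\#\{i:\theta_i\in V\}-\Gamma(V)\big|\le C\{\sqrt{t\,\Gamma(V)}+t\}\tag{5.1}$$

with $\mathbf Q$-probability at least $1-2e^{-t}$. We also use that a sum $Y$ of independent indicators with mean $\mu$ satisfies

$$\Pr(Y>2\mu+t)\le e^{-t}.\tag{5.2}$$

"With high probability" means with $\mathbf Q$-probability at least $1-Ce^{-\ell^2/2}$.

**Cells.** Choose $D_0\ge B+2$ so large that the following holds whenever $s\le2n^{-D_0}$: on $\{y:|y-z|\ge\eta/2\}$, the density $h_\theta$ is at most $n^{-B-1}$ and has mass at most $1/n$. The *cells* are the sets

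$$[j2^k,(j+1)2^k)\times[2^k,2^{k+1}),\qquad j,k\in\mathbb Z,$$

that meet $\{|z|+s+s^{-1}\le n^{D_0}\}$. There are at most $n^C$ cells, at $O(\ell)$ scales.

For such a cell $\mathsf c$, put $z_{\mathsf c}=j2^k$, $s_{\mathsf c}=2^k$ and $I_{\mathsf c}=[z_{\mathsf c},z_{\mathsf c}+s_{\mathsf c}]$. Define

$$\lambda_{\mathsf c}=\int_{\mathsf c}h_\theta\,d\Gamma,\qquad n_{\mathsf c}=\sum_{i:\theta_i\in\mathsf c}\delta_{x_i}.$$

Finally, let $\Phi(u)=E\prod_i\{\lambda(x_i)+u(x_i)\}$ for $u\ge0$. In particular, $\Phi(0)=\alpha(\alpha+1)\cdots(\alpha+n-1)\,m(x)$.

**Lemma 5.1.** *If $H$ is moderate with $K$ atoms, then $\Phi(\lambda_H)\le\exp(|H|+K\ell^C)\,\Phi(0)$.*

*Proof.* Let

$$\mathsf R(\theta)=\{(z',s'):\ |z'-z|\le s/n,\ \ 1+1/n\le s'/s\le1+2/n\}.$$

For $\theta'\in\mathsf R(\theta)$ we have

$$h_\theta\le e^{C/n}h_{\theta'}.\tag{5.3}$$

For $\nu<\infty$, this holds because both partial derivatives of $\log h_\theta(y)$ in $\theta$ are bounded by $C/s$. For $\nu=\infty$, the supremum of $h_\theta/h_{\theta'}$ is $(s'/s)\exp\{(z-z')^2/(2(s'^2-s^2))\}$. By (2.1), $G(\mathsf R(\theta))\ge\exp(-\ell^C)$ for moderate $\theta$.

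For nonempty $S\subset\{1,\dots,n\}$, put

$$W(S)=\alpha(|S|-1)!\int\prod_{i\in S}h_\theta(x_i)\,dG.$$

The moment formula for the gamma process states that $E\prod_{i\in S}\lambda(x_i)$ is the sum, over partitions of $S$, of the product of $W$ over the blocks. Write $H=\sum_{j=1}^Kw_j\delta_{\vartheta_j}$. Since $w^k\le e^wk!\le e^wn(k-1)!$ for $1\le k\le n$, (5.3) gives

$$\prod_{i\in S}w_jh_{\vartheta_j}(x_i)\le\exp(w_j+\ell^C)\,W(S).$$

Expand $\Phi(\lambda_H)$ according to the sets $S_1,\dots,S_K$ of indices assigned to the atoms of $H$, and a partition of the remaining indices. Each term is at most $\exp(|H|+K\ell^C)$ times the term of $\Phi(0)$ for the resulting partition of $\{1,\dots,n\}$. A given partition arises at most $(n+1)^K$ times, because each $S_j$ is empty or is one of its blocks. □

**Lemma 5.2.** *Let $K\ge1$ be moderate. In each case below there is a moderate measure $H'$ with at most $K\ell^C$ atoms and the stated properties.*

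*(i) If $H$ is moderate and carried by $K$ boxes, then $\lambda_{H'}\ge\lambda_H$ on $\mathcal X$ and $|H'|\le|H|+1$.*

*(ii) If $u$ is a sum of $K$ monotone pieces, then $\lambda_{H'}\ge u$ on $\mathcal X$ and $|H'|\le C\int_{\mathcal X}u+CK\ell$.*

*Proof.* (i) There is a constant $r_0>0$ such that $\theta\mapsto h_\theta(y)$ extends holomorphically to the polydisc of radius $r_0s_0$ about any $(z_0,s_0)$. The extension is bounded by $C/s_0$, uniformly in $y\in\mathbb R$. To check this, take $(z_0,s_0)=(0,1)$. For small $r_0$ we have $\operatorname{Re}\{s^2+(y-z)^2\}\ge1/2$ and $\operatorname{Re}\{(y-z)^2/s^2\}\ge-C$, which cover the two kernels.

Divide a box of side $s_0$ into a bounded number of squares of side at most $r_0s_0/4$. On each square, the Taylor polynomial in $\theta$ of degree $\lceil\ell^2\rceil$ approximates $h_\theta(y)$ within $C2^{-\ell^2}/s_0$. By Carathéodory's theorem, the part of $H$ in the square can be replaced by a measure with $O(\ell^4)$ atoms and the same moments up to that degree.

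These replacements preserve the mass and change $\lambda_H$ by at most $n^C2^{-\ell^2}$ everywhere. Now add a unit atom at $(0,n^B)$, whose density is at least $cn^{-B}$ on $\mathcal X$.

(ii) It suffices to treat one piece, bounded by $n^D$. Let $j_0=\lfloor\log_2n^{-B}\rfloor$. The sets $I_j=\{u>2^j\}\cap\mathcal X$, $j\ge j_0$, are intervals, and $O(\ell)$ of them are nonempty. We have

$$u\le2^{j_0}1_{\mathcal X}+\sum_{j\ge j_0}2^j1_{I_j}\ \text{ on }\mathcal X,\qquad\sum_{j\ge j_0}2^j|I_j|\le2\int_{\mathcal X}u.$$

For an interval $I$ with midpoint $z$, we have $1_I\le Csh_{(z,s)}$ with $s=\max\{|I|,n^{-D}\}$. Apply this to each term. □

**Lemma 5.3.** *With high probability, $|T-n|\le C\ell\sqrt n$ and the following hold for all moderate $K\ge1$. For every cell $\mathsf c$ and every moderate $H$ carried by $K$ boxes,*

$$n_{\mathsf c}\log(\lambda_H/\lambda_{\mathsf c})\le|H|-\Gamma(\mathsf c)+K\ell^C.\tag{5.4}$$

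*For every sum $u$ of $K$ monotone pieces,*

$$\sum_i\min\{1,u(x_i)/\lambda(x_i)\}\le C\int_{\mathcal X}u+K\ell^C.\tag{5.5}$$

*Proof.* The bound on $T$ follows from (5.1). In particular, $T\le2n$.

For a fixed function $q>0$, the conditional mean of $\prod_{\theta_i\in\mathsf c}(q/\lambda_{\mathsf c})(x_i)$ given $\Gamma$ is $\prod_i\{(\lambda-\lambda_{\mathsf c}+q)/\lambda\}(x_i)$. Under the prior, the restrictions of $\Gamma$ to $\mathsf c$ and to its complement are independent. Therefore

$$E_{\mathbf Q}\Big[e^{(1-1/n)\Gamma(\mathsf c)}\prod_{\theta_i\in\mathsf c}\frac{q(x_i)}{\lambda_{\mathsf c}(x_i)}\Big]=n^{\alpha G(\mathsf c)}\,\frac{E\prod_i(\lambda-\lambda_{\mathsf c}+q)(x_i)}{\Phi(0)}\le n^\alpha\frac{\Phi(q)}{\Phi(0)}.$$

Also,

$$E_{\mathbf Q}\prod_i\{1+q(x_i)/\lambda(x_i)\}=\Phi(q)/\Phi(0).$$

Take $q=\lambda_{H'}$, where $H'$ is moderate, has $J$ atoms on a lattice of polynomially small mesh, and has integer weights. There are at most $n^{CJ}$ such measures. Apply Lemma 5.1, and Markov's inequality with failure probability $e^{-J\ell^2}$. A union bound shows that, with high probability, for all $J$, $H'$ and $\mathsf c$,

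$$n_{\mathsf c}\log\frac{\lambda_{H'}}{\lambda_{\mathsf c}}\le|H'|-\Gamma(\mathsf c)+J\ell^C,\qquad\sum_i\log\Big\{1+\frac{\lambda_{H'}(x_i)}{\lambda(x_i)}\Big\}\le|H'|+J\ell^C.$$

These inequalities extend to every moderate $H'$ with $J$ atoms. Indeed, move each atom $\theta$ to a lattice point in $\mathsf R(\theta)$, round its weight up, and use (5.3). The conclusions now follow from Lemma 5.2 and $\log(1+t)\ge\min\{1,t\}\log2$. □

The next lemma rewrites the mixture in one cell, exactly, as a mixture of components that mostly stay on one side of each endpoint of a given interval.

**Lemma 5.4.** *Let $H_0$ be a probability measure on $[0,1]\times[1,2]$, let $k=\lambda_{H_0}$, and let $I$ be an interval. Put $R=n^{4/\min\{\nu,1\}}$. If $\nu<\infty$, let $\Lambda_0\le\Lambda\le n$ for a large constant $\Lambda_0$. If $\nu=\infty$, let $\Lambda=\ell$.*

*There is a moderate probability measure $H$, carried by at most $C\Lambda\ell$ boxes, such that $\lambda_H=k$ and the function*

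$$f(y)=\frac1{k(y)}\int1_I(z)h_\theta(y)\,dH(\theta)\in[0,1]$$

*has the following properties.*

*(i) If $\nu<\infty$, then $\int|f-1_I|\,k\le C\ell\Lambda^{-\nu}k(I)+n^{-3}$ and $\int_{-R}^R|f'|\le C\ell$.*

*(ii) If $\nu=\infty$, then $|f-1_I|\le1/n$ outside four intervals, each of $k$-probability at most $n^{-3}$.*

*Proof.* Put $r=1/R$ and

$$\rho(z)=\max\big[r,\ \min\{1+|z|,\operatorname{dist}(z,\partial I)\}\big],\qquad\mathcal D=\{(z,s):|z|<R,\ \rho(z)/\Lambda<s<R\}.$$

Start a process $(Z_t,S_t)$ with law $H_0$, and let $Z_t$ be a Brownian motion. If $\nu<\infty$, let $dS_t=dW_t+(1-\nu)(2S_t)^{-1}dt$ for an independent Brownian motion $W$. If $\nu=\infty$, let $S_t=(S_0^2-t)^{1/2}$. The process leaves $\mathcal D$ in finite time. Let $(Z,S)$ be the exit point and $H$ its law.

For $\nu<\infty$, direct differentiation gives

$$\Big(\partial_z^2+\partial_s^2+\frac{1-\nu}s\,\partial_s\Big)\frac{s^\nu}{\{s^2+(y-z)^2\}^{(\nu+1)/2}}=0.$$

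For $\nu=\infty$, the heat equation plays the same role. Thus $h_{(Z_t,S_t)}(y)$ is a bounded martingale up to the exit time, and $\lambda_H=k$. In other words, if $\xi\sim h$ is independent of $(Z,S)$, then $Y=Z+S\xi$ has density $k$.

A point of the lower boundary of $\mathcal D$ with $s\in[2^j,2^{j+1}]$ has $z$ within $2^{j+1}\Lambda$ of $\{0\}\cup\partial I$. So $C\Lambda$ boxes cover these points at each of $O(\ell)$ scales. The top and the sides need $O(\ell)$ boxes.

(i) Given an exit through the top or the sides, $|Y|\ge R$ with probability at least $c$. Such exits therefore have probability at most $CR^{-\nu}$. Given an exit on the lower boundary with $\rho(Z)=r$, the variable $Y$ is within $2r$ of $\partial I$ with probability at least $1/2$. Such exits have probability at most $Cr$.

Let $\Omega$ be the event that neither occurs. On $\Omega$ we have $\Lambda S=\rho(Z)=\min\{1+|Z|,\operatorname{dist}(Z,\partial I)\}>r$, and

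$$\Pr\{|Y-Z|>\rho(Z)/2\mid Z,S\}\le C\Lambda^{-\nu}\le1/2.\tag{5.6}$$

Now

$$\int|f-1_I|\,k=\Pr(Z\in I,\ Y\notin I)+\Pr(Z\notin I,\ Y\in I).$$

By (5.6), the part of the first probability on $\Omega$ is at most $C\Lambda^{-\nu}\Pr(\Omega,Z\in I)\le C\Lambda^{-\nu}k(I)$.

For the second probability, fix $y\in I\cap[-R,R]$ and put

$$\varphi_y(t)=\frac{\min\{1+|t|,|y-t|\}^\nu}{(r+|y-t|)^{\nu+1}}.$$

On $\Omega\cap\{Z\notin I\}$ we have $|y-Z|\ge\rho(Z)>r$, so $h_{(Z,S)}(y)\le C\Lambda^{-\nu}\varphi_y(Z)$. If also $|Y-Z|\le\rho(Z)/2$, then $\varphi_y(Z)\le C\varphi_y(Y)$. By (5.6), the contribution of $\Omega\cap\{Z\notin I\}$ to the density $k(y)$ is at most $C\Lambda^{-\nu}\int\varphi_yk$.

The densities $k$ and $h$ are within constant factors of each other. On $|t-y|\le(1+|y|)/2$ we have $\varphi_y(t)h(t)\le Ch(y)/(r+|y-t|)$, and the integral over this set is at most $C\ell h(y)$. On its complement we have $\varphi_y(t)h(t)\le C(1+|t|)^{-1}|y-t|^{-\nu-1}$, and the integral is at most $C(1+|y|)^{-\nu-1}\log(2+|y|)$. Hence $\int\varphi_yk\le C\ell k(y)$.

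Integrate over $y\in I\cap[-R,R]$. The omitted events $\Omega^c$ and $\{|Y|>R\}$ have probability $O(n^{-4})$, so the first bound follows.

For the second bound, note that $|\partial_y\log h_\theta(y)|\le C/(s+|y-z|)$ and $|(\log k)'(y)|\le C/(1+|y|)$. Differentiate $f$ outside $I$ and $1-f$ inside $I$. In either case, only components with $|y-z|\ge\operatorname{dist}(y,\partial I)$ and $s\ge r/\Lambda$ appear in the numerator. Thus

$$|f'(y)|\le\frac{C}{r/\Lambda+\operatorname{dist}(y,\partial I)}+\frac C{1+|y|},$$

and the integral over $[-R,R]$ is $O(\ell)$.

(ii) The top is never reached, and the sides are reached with probability at most $2\Pr(|Y|\ge R)\le e^{-\ell^2}$. Suppose that $\operatorname{dist}(y,\partial I)\ge r$. An exit on the lower boundary with $1_I(Z)\ne1_I(y)$ has $|y-Z|\ge\rho(Z)=\ell S$. Since $S\ge r/\ell$, it follows that $|f(y)-1_I(y)|\,k(y)\le e^{-\ell^2/3}$.

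Moreover, $k(y)\ge e^{-\ell^2/6}$ for $|y|\le\ell/2$. The exceptional intervals are therefore the two half-lines $|y|>\ell/2$ and the $r$-neighbourhoods of the endpoints of $I$. □

For a $t$ kernel the error $f-1_I$ is not negligible. However, the bound on the variation of $f$ does not grow with $\Lambda$, and this allows the error to be absorbed.

**Lemma 5.5.** *With high probability, for every cell $\mathsf c$ and every interval $I$,*

$$|n_{\mathsf c}(I)-\lambda_{\mathsf c}(I)|\le\ell^C\{1+\sqrt{\lambda_{\mathsf c}(I)}\}.$$

*Proof.* We begin with a crude bound. The function $\lambda_{\mathsf c}$ is monotone on either side of $I_{\mathsf c}$, and varies by at most a constant factor on $I_{\mathsf c}$. So $\lambda_{\mathsf c}1_I$ is bounded by a sum of three monotone pieces with integral at most $C\lambda_{\mathsf c}(I)$.

Given $\Gamma$, $n_{\mathsf c}(I)$ is a sum of independent indicators with mean $\sum_i(\lambda_{\mathsf c}1_I/\lambda)(x_i)$. Apply (5.2) with $t=\ell^2$ to all cells and all intervals $[x_i,x_j]$, and use (5.5). Any other interval can be shrunk to the convex hull of the observations in it. With high probability, then,

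$$n_{\mathsf c}(I)\le C\lambda_{\mathsf c}(I)+\ell^C\quad\text{for all }\mathsf c\text{ and }I.\tag{5.7}$$

The rest of the argument is deterministic. Fix $\mathsf c$, and change coordinates so that $z_{\mathsf c}=0$ and $s_{\mathsf c}=1$. This preserves boxes and moderateness. Now $\lambda_{\mathsf c}=\Gamma(\mathsf c)k$, with $k$ as in Lemma 5.4 and $\Gamma(\mathsf c)\le2n$. Put

$$\Delta=n_{\mathsf c}-\lambda_{\mathsf c},\qquad\omega=\sup_I\frac{|\Delta(I)|}{1+\sqrt{\lambda_{\mathsf c}(I)}}<\infty.$$

Fix $I$, and let $\mu=\lambda_{\mathsf c}(I)$. Take $H$ and $f$ from Lemma 5.4, with $\Lambda=\ell^{3/\nu}$ if $\nu<\infty$. For either kernel, $\lambda_{\mathsf c}f\le2\mu+C$.

For $0<t\le1/2$, apply (5.4) to the measures $\Gamma(\mathsf c)\{1\pm t1_I(z)\}\,dH$. This gives

$$n_{\mathsf c}\log(1\pm tf)\le\pm t\lambda_{\mathsf c}f+\ell^C.$$

Since $\log(1\pm tf)\ge\pm tf-t^2f$, we obtain $t|\Delta f|\le t^2n_{\mathsf c}f+\ell^C$. The choice $t=1/2$ shows that $n_{\mathsf c}f\le4\mu+\ell^C$. The choice $t=\frac12(1+\mu)^{-1/2}$ then gives

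$$|\Delta f|\le\ell^C(1+\sqrt\mu).\tag{5.8}$$

If $\nu=\infty$, Lemma 5.4(ii) and (5.7) give $|\Delta(f-1_I)|\le\ell^C$, which completes the proof in this case.

Let $\nu<\infty$, and put $e=(f-1_I)1_{[-R,R]}$. By (5.7), the part of $f-1_I$ outside $[-R,R]$ contributes at most $\ell^C$ to $|\Delta(f-1_I)|$.

For $u\in(0,1)$, the sets $\{e>u\}$ and $\{e<-u\}$ are finite unions of intervals, because $f$ is real analytic. Let $J(u)$ be the total number of these intervals. By the coarea formula and Lemma 5.4(i),

$$\int_0^1J(u)\,du\le3+\int_{-R}^R|f'|\le C\ell,\qquad\lambda_{\mathsf c}|e|\le C\ell^{-2}\mu+1.$$

Integrate over the levels and apply the Cauchy–Schwarz inequality twice:

$$|\Delta e|\le\omega\int_0^1\Big\{J(u)+\sqrt{J(u)\,\lambda_{\mathsf c}(|e|>u)}\Big\}du\le C\omega\big(\ell+\sqrt{\mu/\ell}\big).$$

If $\mu\ge\ell^3$, the right side is at most $\omega\sqrt\mu/2$. With (5.8), this gives $|\Delta(I)|\le(\ell^C+\omega/2)(1+\sqrt\mu)$. If $\mu<\ell^3$, then $|\Delta(I)|\le\ell^C$ by (5.7). Taking the supremum over $I$ yields $\omega\le\ell^C+\omega/2$. □

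We next sum over the cells. Let $U$ be a union of at most $N$ open intervals. Set $\sigma_{\mathsf c}=1$ if $I_{\mathsf c}\subset U$, and $\sigma_{\mathsf c}=0$ otherwise. A *pair* $(\mathsf c,I)$ consists of a cell and a connected component $I$ of $U$ or of $U^c$ on which $1_U\ne\sigma_{\mathsf c}$. Its *ratio* is $1+\operatorname{dist}(I,I_{\mathsf c})/s_{\mathsf c}$, and its *mass* is $\lambda_{\mathsf c}(I)$.

In a pair, $I$ does not contain $I_{\mathsf c}$. So if the ratio is at most $A$, an endpoint of $I$ lies within $As_{\mathsf c}$ of $I_{\mathsf c}$. For a given endpoint and scale, at most $CA$ cells have this property. Also, $\Gamma(\mathsf c)\le C\lambda_{\mathsf c}(U)$ when $\sigma_{\mathsf c}=1$. Consequently,

$$\#\{\text{pairs with ratio}\le A\}\le CN\ell A,\qquad\sum_{\text{pairs}}\lambda_{\mathsf c}(I)\le C\lambda(U).\tag{5.9}$$

Write $\psi(t)=\min\{t,\sqrt t\}$.

**Lemma 5.6.** *Let $\mathcal G\subset[-2n^B,2n^B]\setminus O$ have at most $n^2$ points; it may depend on the data. With high probability, for every $N\ge1$ and every union $U$ of at most $N$ open intervals with finite endpoints in $\mathcal G$,*

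$$n|P_n(U)-P(U)|\le\ell^C\Big\{N+\sqrt{NnP(U)}+\sum_{\text{pairs}}\psi(\lambda_{\mathsf c}(I))\Big\}.$$

*Proof.* We may assume $N\le n$. There are at most $n^{5N}$ sets $U$, so we may apply (5.1) and (5.2) with $t=N\ell^2$ to all of them at once. By the bound on $T$, it suffices to estimate $nP_n(U)-\lambda(U)$.

Call $i$ *stray* if $h_{\theta_i}(x_i)\le n^{-B-1}$. Given $\Gamma$ with $T\le2n$, this has probability at most $\min\{1,2n^{-B}/\lambda(x_i)\}$. By (5.5) and (5.2), at most $\ell^C$ indices are stray.

Divide the points of $\Theta$ outside all cells into two sets. Let $\Theta_0$ contain those with $h_\theta(x_i)\le n^{-B-1}$ for all $i$, and let $\Theta_1$ contain the others. Every index allocated to $\Theta_0$ is stray, so $\Gamma(\Theta_0)\le\ell^C$ by (5.1).

If $\theta\in\Theta_1$, the bound $h_\theta(y)\le C/(s+|y-z|)$ gives $|z|+s\le Cn^{B+1}$. As $\theta$ lies in no cell, $s\le2n^{-D_0}$. By the choice of $D_0$, $z$ is within $\eta/2$ of an observation, and hence at distance at least $\eta/2$ from $\mathcal G$. It follows that $|\int_Uh_\theta-1_U(z)|\le1/n$. It also follows that an index $i$ with $\theta_i=\theta$ and $1_U(x_i)\ne1_U(z)$ is stray.

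Define $\sigma(\theta)$ to be $\sigma_{\mathsf c}$ on $\mathsf c$, $1_U(z)$ on $\Theta_1$, and $0$ on $\Theta_0$. We have shown that

$$nP_n(U)-\lambda(U)=\Big\{\sum_i\sigma(\theta_i)-\Gamma\sigma\Big\}+\sum_{\text{pairs}}\pm\{n_{\mathsf c}(I)-\lambda_{\mathsf c}(I)\}+O(\ell^C).$$

Since $\Gamma\sigma\le C\lambda(U)$, (5.1) bounds the first term by $\ell^C\{N+\sqrt{N\lambda(U)}\}$.

Apply Lemma 5.5 to the pairs with mass at least one, and to those in which $I$ meets $I_{\mathsf c}$. There are at most $CN\ell$ pairs of the latter kind, so these contributions satisfy the required bound.

Let $u=\sum\lambda_{\mathsf c}1_I$, summed over the remaining pairs. Their masses are less than one, so $\int u\le\sum_{\text{pairs}}\psi(\lambda_{\mathsf c}(I))$. On each $I$, the cells to the left contribute a decreasing function and those to the right an increasing one. Thus $u$ is a sum of at most $4N+2$ monotone pieces.

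The set of remaining pairs is determined by $\Gamma$ and $U$. Given $\Gamma$, their total count $\sum n_{\mathsf c}(I)$ is a sum of independent indicators with mean $\sum_iu(x_i)/\lambda(x_i)$, and $u\le\lambda$. By (5.2) and (5.5), this count is at most $C\int u+N\ell^C$. Bounding each $|n_{\mathsf c}(I)-\lambda_{\mathsf c}(I)|$ by $n_{\mathsf c}(I)+\lambda_{\mathsf c}(I)$ completes the proof. □

**Lemma 5.7.** *Consider a collection of pairs for a set $U$ as in Lemma 5.6, and suppose $T\le2n$. Suppose that their cells have total $\Gamma$-measure at most $W$, that their total mass is at most $\mu$, and that at most $JA$ of them have ratio at most $A$, for every $A\ge1$. Then*

$$\sum\psi(\lambda_{\mathsf c}(I))\le\ell^C(1+J^\kappa W^{1-\kappa}).$$

*If $\nu\ge1$, the sum is also at most $\ell^C\{1+(JW^{1/\nu}\mu^{1-1/\nu})^{1/2}\}$.*

*Proof.* The ratios are moderate, so they fall into $O(\ell)$ ranges $[2^j,2^{j+1})$. Let $\mu_j$ be the total mass in the $j$th range. By the Cauchy–Schwarz inequality, that range contributes at most $\min\{\mu_j,(2^{j+1}J\mu_j)^{1/2}\}$.

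The intervals paired with a given cell are disjoint. For $\nu<\infty$, the tail of $h$ therefore gives $\mu_j\le CW2^{-j\nu}$. So the contribution is at most

$$\min\big\{\mu_j,\ C(JW^{1/\nu}\mu_j^{1-1/\nu})^{1/2}\big\}.$$

If $\nu\ge1$, use $\mu_j\le\min\{\mu,W\}$. If $\nu<1$, the second expression decreases in $\mu_j$, and the two expressions are equal at a constant multiple of $J^{\nu/(\nu+1)}W^{1/(\nu+1)}$.

For $\nu=\infty$, the ranges with $2^j>\ell$ have total mass at most one. Each other range contributes at most $(2\ell J\min\{\mu,W\})^{1/2}$. □

*Proof of Theorem 2.1.* We may assume $N\le n$. Take $\mathcal G=\partial O$ in Lemma 5.6. By (5.9), Lemma 5.7 applies with $J=CN\ell$, $W=2n$ and $\mu=CnP(U)$. This proves (2.2) for sets with finite endpoints in $\partial O$. Whether the endpoints are included is immaterial.

For general $U\in\mathcal U_N$, each component of $O$ lies in $U$ or in $U^c$. Form $U^-$ by replacing each interval of $U$ with the convex hull of the components of $O$ in it. Let $U^+$ be the complement of $(U^c)^-$. Then $U^-\subset U\subset U^+$, and the three sets contain the same observations. The sets $U^\pm$ consist of at most $N+2$ intervals with finite endpoints in $\partial O$.

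Write the right side of (2.2), with $N+2$ in place of $N$, as $\Psi(P(U))$. The function $\Psi$ is nondecreasing and concave. The bound for $U^-$ gives $P_n(U)-P(U)\le\Psi(P(U))$. The convex function $t-\Psi(t)$ is at most $P_n(U)$ at $t=0$ and at $t=P(U^+)$, and hence also at $t=P(U)$. This gives the opposite inequality. □

### 5.2. Proof of Theorem 2.2

We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1]. Unions of $N$ intervals have VC dimension $2N$. With probability tending to one, uniformly in $P_0$, the inequalities give

$$\big|\sqrt{P_n(U)}-\sqrt{P_0(U)}\big|\le C\sqrt{N\ell/n}\tag{5.10}$$

for all $N\le n$ and all such unions $U$.

Choose $B\ge\max\{3,2/a\}$. All observations lie in $\mathcal X$ with probability at least $1-M/n$. We may assume $N\le n$. Put $\tau=(N/n)^{\nu/(\nu+1)}$.

For $U\in\mathcal U_N$, (2.2) bounds $|P(U)-P_n(U)|$ by $\ell^C(N/n)^\kappa$. It also bounds it by $\ell^C\{\sqrt{\tau P(U)}+\tau\}$, as one sees by separating the cases $P(U)\ge\tau$ and $P(U)<\tau$. In either case $|\sqrt{P(U)}-\sqrt{P_n(U)}|\le\ell^C\sqrt\tau$. With (5.10), this proves (2.3) on $\mathcal U_N$.

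For a general $U$, move each endpoint inwards, or outwards, until it leaves $O$. This places $U$ between two members of $\mathcal U_N$ whose $P_0$-probabilities differ by at most $P_0(O)\le2Mn^{-2}$. □

### 5.3. Proof of Theorem 2.3

Keep $B$ as in Section 5.2. Put $\epsilon=n^{-\beta/(2\beta+1)}$ and $R_0=\epsilon^{-1/a}$. The definition of $\beta$ gives

$$n^{-\kappa}\le(n\epsilon)^{-\kappa}\le\epsilon,\qquad(n\epsilon)^{-1/2}\le\epsilon,\qquad R_0/\epsilon\le n\epsilon.$$

Consequently, for $q\in\{\kappa,1/2\}$,

$$(R/\epsilon)^q(nR^{-a})^{1-q}\le n\epsilon\qquad(1\le R\le R_0).\tag{5.11}$$

Indeed, the left side is monotone in $R$, and the inequality holds at both ends.

Suppose that disjoint intervals $I_j$, of length at most $2\epsilon$, cover $[-R_0,R_0]$. The definition of $d_P$ gives, for any $P'$ and $P''$,

$$d_P(P',P'')\le3\epsilon+P'(|x|>R_0)+\sum_j|P'(I_j)-P''(I_j)|.\tag{5.12}$$

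Apply this first to $P_0$ and $P_n$, with a regular grid of mesh $\epsilon$. Use $\mathbb E|P_n(I_j)-P_0(I_j)|\le\{P_0(I_j)/n\}^{1/2}$, and group the intervals dyadically by their distance from the origin. The Cauchy–Schwarz inequality and (5.11) give $\mathbb E\,d_P(P_n,P_0)\le C\ell\epsilon$. It remains to bound $d_P(P,P_n)$.

By Markov's inequality at dyadic points, with probability tending to one, $P_n(|x|>t)\le C\ell^2t^{-a}$ for all $t\in[1/2,R_0]$. Apply Theorem 2.1 to two half-lines with endpoints in $\{R/2<|x|<R\}\setminus O$. Since $n^{-\kappa}\le\epsilon\le R^{-a}$, we obtain

$$P(|x|\ge R)\le\ell^CR^{-a}\qquad(1\le R\le R_0).\tag{5.13}$$

Define the *size* of a cell to be $\max\{1,|z_{\mathsf c}|,s_{\mathsf c}\}$. A component in a cell of size at least $R>1$ gives probability at least $c$ to $\{|x|\ge R\}$. Hence, for $1\le R\le R_0$, the cells of size at least $R$ have total $\Gamma$-measure at most $\ell^CnR^{-a}$.

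Choose $t_j\in[j\epsilon,j\epsilon+\epsilon/2]\setminus O$ for $|j|\le R_0/\epsilon+2$. This is possible because $O$ has length at most $2n^{-2}$. Let $\mathcal G=\{t_j\}$ and $I_j=(t_j,t_{j+1})$; the points $t_j$ are null for $P$ and $P_n$.

Group these intervals by the dyadic range $[R,2R)$ containing $\max\{1,|t_j|\}$, and by the sign of $P(I_j)-P_n(I_j)$. There are $O(\ell)$ groups. By (5.12) and (5.13), it suffices to show that $|P(U)-P_n(U)|\le\ell^C\epsilon$ for the union $U$ of each group.

Such a set has $N\le CR/\epsilon$ and $P(U)\le\ell^CR^{-a}$, with $R\le2R_0$. By (5.11), the first two terms in Lemma 5.6 are at most $\ell^Cn\epsilon$. Cells of size above $R_0$ contribute at most their total measure to the sum over pairs, and this is at most $\ell^Cn\epsilon$.

Consider the cells with size in $[R',2R')$, for a dyadic $R'\le R_0$. Fix a scale $s$, and count their pairs with ratio at most $A$.

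- If $As\ge\epsilon$, there are at most $CR'/s$ cells, each within $As$ of at most $CAs/\epsilon$ points of $\mathcal G$.
- If $As<\epsilon$, at most $CR'/\epsilon$ points of $\mathcal G$ are involved, each with at most $CA$ cells.

In both cases there are at most $CAR'/\epsilon$ pairs. Lemma 5.7 therefore applies with $J=C\ell R'/\epsilon$ and $W=\ell^Cn(R')^{-a}$. By (5.11), these pairs contribute at most $\ell^Cn\epsilon$. Summing over the $O(\ell)$ values of $R'$ completes the proof. □

### 5.4. Proof of Theorem 2.4

Take $B=1$ and $\Lambda=(n/N)^{1/(\nu+1)}$, so that $\Lambda^{-\nu}n/N=\Lambda$. We first bound the marginal likelihood from below.

Fix a component interval of $S_N$, and map it affinely onto $I=[0,1/n]$. The intensity $np_0$ on it becomes the constant $n^2/N$. On $I$, this is at most $wh$, where $w=n^2/\{Nh(1/n)\}$. Also, $w\int_Ih\le n/N+1$.

Apply Lemma 5.4 with $k=h$. The part of $wH$ with $z\in I$ has mass at most $n/N+C\ell\Lambda$. On $I$, the intensity of the other part is a sum of two monotone pieces, with integral at most $C\ell\Lambda$. Apply Lemma 5.2 to the two parts in the original coordinates, and sum over the $N$ intervals. We obtain a moderate $H'$ with at most $N\Lambda\ell^C$ atoms such that

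$$\lambda_{H'}\ge np_0,\qquad|H'|\le n+N\Lambda\ell^C.$$

Lemma 5.1 gives

$$n^n\prod_ip_0(x_i)\le\Phi(\lambda_{H'})\le\exp(n+N\Lambda\ell^C)\,\Phi(0).$$

By Stirling's formula, $\Phi(0)\le n^C(n/e)^nm(x)$. Hence, for all data,

$$\prod_ip_0(x_i)\le e^Km(x),\qquad K=\lceil N\Lambda\ell^C\rceil.\tag{5.14}$$

Here $K\to\infty$ and $K\ell/n\to0$, uniformly in $N\le\sqrt n$.

We now use the familiar change of measure to the prior predictive law; compare [1]. Let $\mathcal E$ be the event that some union of $2K$ intervals, of total length at most $1/100$, contains at least $n/16$ observations. Since $p_0\le2$, (5.10) gives $P_0^n(\mathcal E)\to0$.

Let $t_0$ be the median of $|\xi|$ for $\xi\sim h$. Put

$$s_1=(400Kt_0)^{-1},\qquad\mathcal A=\{F:F(s\le s_1)\ge1/2\}.$$

In the stick-breaking representation of $F$, minus the logarithm of the weight left after $2K$ atoms has a gamma law with shape $2K$ and rate $\alpha$. That weight therefore exceeds $1/4$ with prior probability at most $(\alpha\log4)^{2K}/(2K)!\le e^{-2K}$.

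Suppose that $F\in\mathcal A$ and that this weight is at most $1/4$. The intervals of radius $t_0s_1$ about the first $2K$ locations have total length at most $1/100$, and their union has $P$-probability at least $1/8$. By Hoeffding's inequality, $P^n(\mathcal E^c)\le e^{-n/128}$. Thus (5.14) gives

$$\mathbb E\big[\Pi(\mathcal A\mid X_1,\dots,X_n)1_{\mathcal E^c}\big]\le e^K\int_{\mathcal A}P^n(\mathcal E^c)\,d\Pi\le e^K(e^{-2K}+e^{-n/128})\to0.$$

So $F(s>s_1)\ge1/2$ a posteriori.

The set in the theorem contains $V=\bigcup_{j\in\mathbb Z}[(j+\frac58)/N,(j+\frac78)/N]$. Since $h_\theta$ decreases to the right of $z$, each interval of $V$ there has at least a quarter of the mass of the interval of length $1/N$ that follows it. For $s>s_1$, therefore,

$$\int_Vh_\theta\ge\tfrac14\Pr(s_1\xi>2/N)\ge c(Ns_1)^\nu\ge\ell^{-C}\Lambda^{-\nu}.$$

Integrating with respect to $F$ proves the theorem. □

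### 5.5. Proof of Corollary 2.1

Theorems 2.2 and 2.3 give the upper bounds. For $\nu<\infty$, Theorem 2.4 with $N=1$ gives $d_K(P,P_0)\ge\ell^{-C}n^{-\nu/(\nu+1)}$. With $N=\lceil n^{\nu/(2\nu+1)}\rceil$ and the test set $S_N$, it gives $d_P(P,P_0)\ge\ell^{-C}n^{-\nu/(2\nu+1)}$. These true densities belong to $\mathcal P^*(a,M)$.

The empirical distribution attains the stated minimax exponents, by (5.10) and the first step of Section 5.3 with $\nu=\infty$. It remains to prove the minimax lower bounds. They apply to randomized estimators, and hence to a posterior draw. For $d_K$, the bound $cn^{-1/2}$ is the usual two-point bound, applied to densities that are constant on each half of $[0,1]$.

For $d_P$, take $\mu,\tau\in(0,1/2]$ and a large integer $K$. Put $\delta=\mu^{-1/a}/(4K)$. Spread mass $1-\mu$ uniformly on $[-1,0]$. Arrange the intervals $[(2j-1)\delta,2j\delta]$, $1\le j\le2K$, in $K$ couples. Give the members of each couple the uniformly spread masses $\mu(1\pm\tau)/(2K)$, in either order. All $2^K$ resulting densities belong to $\mathcal P^*(a,M)$.

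The Varshamov–Gilbert bound provides at least $2^{K/8}$ of these densities that differ pairwise in at least $K/8$ couples. Their pairwise Kullback–Leibler divergences are at most $3\mu\tau^2$. Their pairwise $d_P$-distances are at least $\min\{\delta,\mu\tau/8\}$; to see this, test on the union of the intervals where the first density is larger. Fano's inequality [23, Chapter 2] gives a lower bound of this order whenever $n\mu\tau^2/K$ is below a small constant.

If $a\ge1$, take $\mu=1/2$, $K=\lceil n^{1/3}\rceil$ and $\tau=cn^{-1/3}$. If $a<1$, take $\mu=n^{-a/(2a+1)}$, $K=\lceil n\mu\rceil$ and $\tau=c$. The resulting orders are $n^{-1/3}$ and $n^{-a/(2a+1)}$. □

### 5.6. Proof of Theorems 3.1 and 3.2

For $\nu=\infty$, the second inequality in (2.3) gives

$$|P(I)-P_0(I)|\le\ell^C\{\sqrt{P_0(I)/n}+1/n\}$$

for every interval $I$. Dividing by $P_0(I)$ proves the first assertion of Theorem 3.1. For the second, take $I=(x-\gamma,x+\gamma)$ and use $P_0(I)\le2M\gamma$.

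For Theorem 3.2, let $I_{t,j}$ be the interval of radius $\gamma$ about $t+2\gamma j$. Then

$$d_V(p_\gamma,p_{0,\gamma})=2\int(p_{0,\gamma}-p_\gamma)_+=\frac1\gamma\int_0^{2\gamma}\sum_{j\in\mathbb Z}\{P_0(I_{t,j})-P(I_{t,j})\}_+\,dt.$$

For each $t$, the sum equals $P_0(U)-P(U)$ for a union $U$ of at most $3/\gamma$ intervals. The first inequality in (2.3) completes the proof. This passage from unions of intervals to $L^1$ distance is standard for histograms; see [16]. □
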